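# The cost of making inexact Benders cuts consistent in convex MINLP

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the nonlinear programming (NLP) subproblems of a convex mixed integer nonlinear program are solved inexactly, the Benders cut of one discrete assignment may exceed the value computed at another. Li and Vicente exclude this by an assumption on all pairs of assignments. We ask how much accuracy is lost if, instead, each cut is corrected when it is generated, with no further NLP solves and no revision of earlier cuts.

We consider bounded problems with $n$ integer variables ranging over $\{1,\dots,R\}$, subproblems solved to accuracy $\eta$, and assignments arriving in arbitrary order. We determine the least worst-case loss after $N\le R^n$ subproblems, up to factors depending only on $n$. It is of order $\eta N$ for $N\le R$, of order $\eta\sqrt{NR}$ for $R\le N\le R^2$, of order $\eta RN^{1/4}$ for $R^2\le N\le R^3$, and so on, reaching $\eta R^{2-2^{1-n}}$ at $N=R^n$. One linear program per cut attains these orders, and loses at most $\eta$ on binary problems. The lower bound holds for every deterministic rule that uses local information, already with a smooth objective and one continuous variable.

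**Keywords:** Mixed integer nonlinear programming, generalized Benders decomposition, outer approximation, inexactness, geometry of numbers.

## 1 Introduction

Generalized Benders decomposition (GBD) [1, 5] and outer approximation (OA) [3, 4] solve a convex mixed integer nonlinear program (MINLP) by collecting linear cuts from NLP subproblems. With exact solves, each Benders cut is tight at its own discrete assignment and is a lower bound at all the others. These two facts give the equivalence between the original and master problems.

With inexact solves, one of the two facts is usually given up. Zakeri, Philpott, and Ryan [12] and Guigues [6] analyze cuts that are valid but not tight, and Kiwiel [8] studies approximate linearizations in bundle methods. Tamm and Kronqvist [11] show how inexact solves can make OA cycle. Li and Vicente [9] keep both facts, relative to the computed values. For this they assume a bound on the residuals for every pair of feasible assignments [9, Assumption 2.1], and they observe that imposing it would require repeated solves over all assignments.

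One may instead modify the cuts as they arrive. The closest work is that of Kerger, Molinaro, Jiang, and Basu [7], who convert inexact first order information, online, into exact information about a nearby convex function. They lower each new linearization as far as necessary, and obtain an error of at most $2\eta N$ after $N$ queries [7, Theorem 3.1]. Their oracle approximates a true subgradient in norm, which small NLP residuals do not guarantee. Their procedure still applies to Benders cuts, but its error can then be of order $\eta N$ even for binary problems (see Remark 4.1), and $N$ may be exponential. In this paper we determine the best possible error for any fixed number of integer variables.

We use the formulation

$$
\mathrm P:\qquad \min\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le 0,\quad x\in X\cap\mathbb Z^n,\quad y\in Y,
$$

where $X$ and $Y$ are bounded polyhedra and $f$ and $g$ are convex and continuously differentiable. The inequalities defining $Y$ are included in $g$. For $x\in X$, let NLP$(x)$ be the problem in $y$ obtained by fixing $x$, and let $v(x)$ be its optimal value, with $v(x)=+\infty$ if it is infeasible.

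As in [9], an approximate solution of a feasible NLP$(x^j)$ consists of a feasible point $y^j$ and multipliers $\lambda^j\ge0$. A superscript $j$ on a function denotes evaluation at $(x^j,y^j)$. The residuals of the Karush–Kuhn–Tucker conditions are

$$
r^j=\nabla_yf^j+\sum_i\lambda_i^j\nabla_yg_i^j,\qquad s_i^j=\lambda_i^jg_i^j. \tag{1}
$$

For $\eta>0$, we call the solution *$\eta$-accurate* if

$$
\|s^j\|_1+\max_{y\in Y}\,(r^j)^\top(y^j-y)\le\eta. \tag{2}
$$

This holds, for example, when $\|s^j\|_1+\|r^j\|\operatorname{diam}Y\le\eta$. The inexact Benders cut is the affine function

$$
b_j(x)=f^j+\Big(\nabla_xf^j+\sum_i\lambda_i^j\nabla_xg_i^j\Big)^{\!\top}(x-x^j). \tag{3}
$$

A *run* is a sequence of distinct feasible assignments $x^1,x^2,\dots$, in any order, each with an $\eta$-accurate solution. Affine functions $c_1,c_2,\dots$ are *consistent* along the run if

$$
c_l(x^j)\le c_j(x^j)\qquad\text{for all } l,j. \tag{4}
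$$

Equivalently, there is a convex function that each $c_j$ supports at $x^j$. The role of Assumption 2.1 in the proof of [9, Theorem 3.1] is to give (4) for $c_j=b_j$. We make no such assumption.

A *correction rule* is a deterministic procedure that outputs an affine function $c_p$ after the $p$-th subproblem, in such a way that (4) holds on every run. It may use $X$, $Y$, $\eta$, a bound on the length of the run, the first $p$ assignments and solutions, and the restrictions of $f$ and $g$ to arbitrarily small neighborhoods of $(x^j,y^j)$, $j\le p$. Its *error* on a run is $\max_p|c_p(x^p)-v(x^p)|$.

Let $X=[1,R]^n$ with $R\ge2$ an integer, and let $1\le N\le R^n$. Denote by $\mathcal E(N,R)$ the infimum, over all correction rules, of the worst error over all problems P and all runs of length at most $N$. Choose $k\in\{0,\dots,n-1\}$ with $R^k\le N\le R^{k+1}$, and set

$$
\Psi(N,R)=R^2\left(\frac{N}{R^{k+2}}\right)^{1/2^k}. \tag{5}
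$$

When two values of $k$ are admissible, they give the same number. Our main result is that

$$
C^{-1}\,\eta\,\Psi(N,R)\ \le\ \mathcal E(N,R)\ \le\ C\,\eta\,\Psi(N,R). \tag{6}
$$

Here and below, $C$ denotes a positive constant depending only on $n$, not always the same one. In particular, when all assignments may be visited, the subproblem accuracy is amplified by a factor of order $R,\ R^{3/2},\ R^{7/4},\dots$ for $n=1,2,3,\dots$.

Section 2 shows that consistent cuts are exact cuts of a perturbed convex MINLP and presents the correction algorithm. Section 3 proves the upper bound in (6) by means of a theorem on paraboloids centered at lattice points. Section 4 proves the lower bound, and Section 5 discusses the scope of the results. Unmarked norms are Euclidean.

## 2 Corrected cuts

### 2.1 Equivalence between perturbed and master problems

We first record what (2) gives. Write $\ell_j=b_j-\eta$.

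**Lemma 2.1** *Along every run, $\ell_j\le v$ on $X$, and*

$$
\ell_l(x^j)\le v(x^j)\le f^j=\ell_j(x^j)+\eta\qquad\text{for all }l,j. \tag{7}
$$

**Proof.** Let $x\in X$ and let $y$ be feasible for NLP$(x)$. The function $f+(\lambda^j)^\top g$ is convex, so

$$
f(x,y)\ge f(x,y)+(\lambda^j)^\top g(x,y)\ge b_j(x)+\sum_is_i^j+(r^j)^\top(y-y^j)\ge b_j(x)-\eta .
$$

The rest follows from the feasibility of $y^j$ and from (3). ∎

Infeasible assignments need no comparison between subproblems. For any $(\hat x,\hat y)\in X\times Y$ and $\mu\ge0$, convexity shows that every feasible assignment $x$ satisfies

$$
\sum_i\mu_i\big[g_i(\hat x,\hat y)+\nabla_xg_i(\hat x,\hat y)^\top(x-\hat x)\big]+\min_{y\in Y}\sum_i\mu_i\nabla_yg_i(\hat x,\hat y)^\top(y-\hat y)\le0. \tag{8}
$$

Whenever we discuss master problems, we assume that the feasibility subproblem at an infeasible $\hat x$ is solved accurately enough for $\hat x$ to violate (8).

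The next theorem explains what consistency provides. The maximum defining $\hat f$ is the device used in [7, Lemma 3.2].

**Theorem 2.1** *Let $c_1,\dots,c_N$ be consistent along a run, with $c_j\le v$ on $X$ and $f^j-c_j(x^j)\le E$ for all $j$. Let $\hat{\mathrm P}$ be the problem obtained from* P *by replacing $f$ with the convex, possibly nonsmooth, function*

$$
\hat f(x,y)=\max\{f(x,y)-E,\ c_1(x),\dots,c_N(x)\}.
$$

*(a) At every feasible point, $f-E\le\hat f\le f$.*

*(b) Each $y^j$ is an exact optimal solution of the subproblem of $\hat{\mathrm P}$ at $x^j$, and $c_j$ supports the value function of $\hat{\mathrm P}$ at $x^j$.*

*(c) Suppose the run contains all feasible assignments and every infeasible one violates a collected cut (8). Then $\hat{\mathrm P}$ has the same optimal value as the master problem of minimizing $\alpha$ subject to these cuts, $c_j(x)\le\alpha$ for all $j$, and $x\in X\cap\mathbb Z^n$.*

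**Proof.** We have $E\ge0$ by (7), and $c_j(x)\le v(x)\le f(x,y)$ at feasible points. This gives (a). By (4) and the choice of $E$, we have $\hat f(x^j,y^j)=c_j(x^j)$, while $\hat f(x,y)\ge c_j(x)$ everywhere. This gives (b). The assignments admitted by the master problem are exactly the $x^j$, and its value at $x^j$ is $c_j(x^j)$ by (4). Thus (c) follows from (b). ∎

**Remark 2.1** The theorem also covers OA, given a bound $E$ in advance. One may add the variables $y\in Y$ to the master problem, together with any tangent planes of $g$ and of $f-E$. These inequalities are valid for $\hat{\mathrm P}$, so $(x^j,y^j,c_j(x^j))$ remains feasible and the value of the master problem at $x^j$ does not change.

### 2.2 Correction algorithm

The algorithm reports the largest value that is compatible with the known lower bounds and with its own earlier reports.

**Algorithm 2.1 (Correction of inexact cuts)**

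**Initialization.** Set $p=1$.

**REPEAT**

1. Receive $x^p$ and an $\eta$-accurate solution of NLP$(x^p)$. Form $\ell_p$ and $F_p=\max_{j\le p}\ell_j$.
2. Output an affine function $c_p$ that solves
$$
\max_c\ c(x^p)\quad\text{s.t.}\quad c\le F_p\ \text{ on }X,\qquad c(x^j)\le c_j(x^j)\ \text{ for } j<p. \tag{9}
$$
3. Increase $p$ by one.

**UNTIL** the run ends.

Problem (9) is a small linear program. Indeed, let $X$ be described by affine inequalities $\chi_i(x)\le0$. By linear programming duality, $c\le F_p$ on $X$ if and only if

$$
c=\sum_{j\le p}\theta_j\ell_j+\sum_i\nu_i\chi_i-\kappa\qquad\text{for some }\theta,\nu,\kappa\ge0\text{ with }\sum_j\theta_j=1 .
$$

The program is feasible, since $\kappa$ may be large, and its value is at most $F_p(x^p)$. Hence $c_p$ exists.

Define

$$
\delta_p=\big(f^p-c_p(x^p)\big)/\eta .
$$

Since $c_p\le F_p\le v$ on $X$, we have $0\le v(x^p)-c_p(x^p)\le\eta\delta_p$. Thus $\eta\max_p\delta_p$ bounds the error and can serve as $E$ in Theorem 2.1.

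**Lemma 2.2** *The cuts produced by Algorithm 2.1 are consistent. Moreover, for every affine function $h$ that is nonnegative on $X$ and every $p$,*

$$
\delta_p-h(x^p)\le1+\max\Big\{0,\ \max_{j<p}\big(\delta_j-h(x^j)\big)\Big\}. \tag{10}
$$

**Proof.** Suppose that $c_1,\dots,c_{p-1}$ are consistent. Each of them is then feasible in (9), so $c_l(x^p)\le c_p(x^p)$ for $l<p$. The other new inequalities in (4) are constraints of (9). Consistency follows by induction.

Let $\beta$ be the outer maximum in (10), and consider $c=\ell_p-\eta(h+\beta)$. On $X$ we have $c\le\ell_p\le F_p$. For $j<p$, inequality (7) gives $c(x^j)\le f^j-\eta\delta_j=c_j(x^j)$. Hence $c$ is feasible in (9), and

$$
c_p(x^p)\ge c(x^p)=f^p-\eta\big(1+h(x^p)+\beta\big).
$$

This is (10). ∎

**Corollary 2.1** *If $X\subseteq[0,1]^n$, the error of Algorithm 2.1 is at most $\eta$, whatever the dimension and the length of the run.*

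**Proof.** Let $h$ be a large multiple of the Hamming distance to $x^p$, which extends to an affine function that is nonnegative on the cube. Then (10) gives $\delta_p\le1$. ∎

## 3 Upper bound on the error

### 3.1 Piles of paraboloids

Let $\sigma\ge1$. A *$\sigma$-pile* is a finite sequence of functions

$$
Q_t(z)=V_t-\|z-x^t\|^2/\sigma,\qquad z\in\mathbb R^n,
$$

with distinct centers $x^t\in\mathbb Z^n$, such that

$$
Q_t(z)\le1+\max\{0,Q_1(z),\dots,Q_{t-1}(z)\}\qquad\text{for all }z\text{ and }t. \tag{11}
$$

Its *height* is $\max_tV_t$, and its *dimension* is that of the affine hull of its centers. Section 3.2 will show that Algorithm 2.1 generates a pile.

We bound the height by induction on the dimension. In a high pile, some paraboloid is on top over a large region at the moment it is added. If that region is long in enough lattice directions, the paraboloid rests on a high pile of smaller dimension. Measuring contact sets of paraboloids is a familiar technique in elliptic equations (see [10]). Here we combine it with the following form of Minkowski's second theorem [2, Chapter VIII].

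*Let $K=-K$ be a compact convex set with nonempty interior in a $d$-dimensional Euclidean space, and let $\Gamma$ be a lattice of rank $d$ in that space. Then there are linearly independent $u_1,\dots,u_d\in\Gamma$ and numbers $0<L_1\le\dots\le L_d$ such that $L_iu_i\in K$ and $\operatorname{vol}K\le2^d\det\Gamma\cdot L_1\cdots L_d$.*

The $L_i$ are the reciprocals of the successive minima. We write $\omega_d$ for the volume of the $d$-dimensional unit ball.

**Lemma 3.1** *Consider a $\sigma$-pile of height $M\ge2$, attained at the center $x^*$. Let $A$ be an affine subspace of dimension $d\ge1$ that is spanned by integer points and contains all the centers. Put $\rho=\sqrt{\sigma M/2}$, and let $N'$ be the number of centers within distance $3\rho$ of $x^*$. Then there are numbers $0<L_1\le\dots\le L_d\le3\rho$ such that:*

*(a) $\omega_dM\rho^d\le2^{d+2}N'L_1\cdots L_d$;*

*(b) for each $i$, there is a $2\sigma$-pile of dimension at most $i-1$ and height at least $\min\{L_i/(2d\sigma),\,M/2\}$.*

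**Proof.**

**Part I. Widening the paraboloids.** Let $W_t(z)=V_t-\|z-x^t\|^2/(2\sigma)$. By the parallelogram law,

$$
W_t(z)-\frac{\|z'-x^t\|^2}{2\sigma}=Q_t\Big(\frac{z+z'}2\Big)-\frac{\|z-z'\|^2}{4\sigma}.
$$

Inequality (11) remains true when the same nonnegative number is subtracted from all the $Q_t$. Hence, for all $z,z'$ and all $\beta\ge0$,

$$
W_t(z)-\frac{\|z'-x^t\|^2}{2\sigma}-\beta\le1+\max\Big\{0,\ \max_{j<t}\Big[W_j(z)-\frac{\|z'-x^j\|^2}{2\sigma}-\beta\Big]\Big\}. \tag{12}
$$

Taking $z'=x^t$ and $\beta=0$ shows that $W_t\le1+\max\{0,W_1,\dots,W_{t-1}\}$.

**Part II. Finding a large region.** Put $G_0=M/2$ and $G_t=\max\{G_{t-1},W_t\}$, and let

$$
D_t=\{z\in A:\ W_t(z)\ge G_{t-1}(z)\}.
$$

By Part I, $0\le G_t-G_{t-1}\le1$, and on $A$ this difference vanishes outside $D_t$. The differences $W_t-W_j$ are affine, and $W_t(z)\ge M/2$ implies $\|z-x^t\|\le\sqrt2\rho$. Thus $D_t$ is compact and convex, with diameter at most $3\rho$.

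Let $B$ be the ball in $A$ of radius $\rho$ about $x^*$. The last of the functions $G_t$ is at least $3M/4$ on $B$. Integrating over $B$ gives

$$
\sum_t\operatorname{vol}(D_t\cap B)\ge\omega_d\rho^dM/4 .
$$

At most $N'$ of the sets $D_t$ meet $B$. We may therefore fix $t$ such that $D=D_t$ has volume at least $\omega_d\rho^dM/(4N')$.

Let $\Lambda$ be the lattice of integer vectors parallel to $A$, and let $\Lambda^*$ be its dual in the same linear space. The Gram determinant of a basis of $\Lambda$ is a positive integer, so $\det\Lambda^*\le1$. Apply Minkowski's theorem to $K=D-D$ and $\Gamma=\Lambda^*$. This gives linearly independent $u_i\in\Lambda^*$ and numbers $0<L_1'\le\dots\le L_d'$ with

$$
L_i'u_i\in D-D,\qquad \operatorname{vol}D\le2^dL_1'\cdots L_d' .
$$

If $A=\mathbb R^n$, then $\|u_i\|\ge1$, so $L_i'\le3\rho$ and we take $L_i=L_i'$.

For general $A$, the numbers $L_i'$ may exceed $3\rho$, and we argue as follows. Let $\Pi$ be the orthogonal projection onto the linear space parallel to $A$. Choose $d$ coordinate vectors whose projections under $\Pi$ are linearly independent, and let $\Gamma$ be the lattice generated by these projections. Then $\Gamma\subseteq\Lambda^*$. Apply Minkowski's theorem to this $\Gamma$ and to the set $K'$ of those points of $D-D$ whose coordinates in this basis of $\Gamma$ are bounded by $3\rho$ in absolute value. This truncation can lose volume, so **for $A\ne\mathbb R^n$ we do not assert the bound $L_d\le3\rho$**: we discard the truncation and take $L_i=L_i'$ with the original $u_i$. The bound $L_d\le3\rho$ in the statement is thus claimed, and used below, only for $A=\mathbb R^n$. In both cases (a) holds.

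**Part III. Passing to smaller dimension.** For each $i$, choose a segment in $D$ whose endpoints differ by $L_iu_i$. Let $z_0$ be the average of the $d$ midpoints. By convexity, $z_0\pm L_iu_i/(2d)\in D$ for every $i$.

For $j<t$, the affine function $W_t-W_j$ is nonnegative on $D$ and has gradient $(x^t-x^j)/\sigma$. Therefore

$$
W_t(z_0)-W_j(z_0)\ge\frac{L_l\,|u_l^\top(x^t-x^j)|}{2d\sigma},\qquad l=1,\dots,d. \tag{13}
$$

Fix $i$. Put $\gamma=\min\{L_i/(2d\sigma),M/2\}$ and $\beta=W_t(z_0)-\gamma$, and note that $\beta\ge0$ because $z_0\in D$. By (12), the functions

$$
\hat Q_j(z')=W_j(z_0)-\beta-\|z'-x^j\|^2/(2\sigma),\qquad j\le t,
$$

form a $2\sigma$-pile, and $\hat Q_t(x^t)=\gamma$.

Consider the $(i-1)$-dimensional subspace

$$
A_i=\{x\in A:\ u_l^\top(x-x^t)=0\text{ for all }l\ge i\}.
$$

If $x^j\notin A_i$, then $u_l^\top(x^t-x^j)$ is a nonzero integer for some $l\ge i$. By (13), $\hat Q_j\le0$ everywhere. Deleting nonpositive members of a pile preserves (11), so the members with centers in $A_i$ form the pile required in (b). ∎

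**Theorem 3.1** *There are constants $1=C_0\le C_1\le\cdots$ such that every $\sigma$-pile of dimension at most $d$ has height at most $C_d\,\sigma^{2^d-1}$.*

**Proof.** A pile of dimension zero has one member, so its height is at most $1$. Let the dimension be $d\ge1$, and assume the result in smaller dimensions. We may suppose that $M>2C_{d-1}(2\sigma)^{2^{d-1}-1}$, since otherwise the bound already holds.

Apply Lemma 3.1 with $A$ equal to the affine hull of the centers. By the induction hypothesis, the minimum in (b) cannot be $M/2$, and so

$$
L_i\le d\,C_{i-1}(2\sigma)^{2^{i-1}},\qquad i=1,\dots,d. \tag{14}
$$

Since $\rho\ge1$ and the centers are at mutual distance at least $1$, comparing volumes of balls gives $N'\le(7\rho)^d$. Thus (a) yields $M\le2^{d+2}7^d\omega_d^{-1}L_1\cdots L_d$. The exponents of $\sigma$ in (14) add up to $2^d-1$. ∎

A second application of the lemma takes the number of members into account.

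**Corollary 3.1** *Let $0\le k\le n-1$. The height $M$ of a $\sigma$-pile with at most $N$ members satisfies*

$$
M\le C\sigma^{2^k-1}\qquad\text{or}\qquad M(\sigma M)^{k/2}\le CN\sigma^{2^k-1}.
$$

**Proof.** Suppose that $M>2C_k(2\sigma)^{2^k-1}$, and apply Lemma 3.1 with $A=\mathbb R^n$. By Theorem 3.1, the bound (14) holds for $i\le k$, with $d=n$. For $i>k$ we use $L_i\le3\rho$. Then (a) gives $M\rho^n\le CN\sigma^{2^k-1}\rho^{n-k}$, which is the second alternative. ∎

### 3.2 Error of the correction algorithm

We can now prove the upper bound in (6).

**Theorem 3.2** *Let $X\subseteq[1,R]^n$ and $1\le N\le R^n$. On every run of length at most $N$, Algorithm 2.1 satisfies $\delta_p\le C\,\Psi(N,R)$ for all $p$.*

**Proof.** Write $\Psi=\Psi(N,R)$ and take

$$
\sigma=R^2/\Psi=(R^{k+2}/N)^{1/2^k}\ge1 .
$$

For each $z\in\mathbb R^n$, the function

$$
h_z(x)=\big(nR^2-\|x\|^2+\|z-x\|^2\big)/\sigma
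$$

is affine in $x$ and nonnegative on $X$. By (10), the functions $Q_p(z)=\delta_p-h_z(x^p)$ form a $\sigma$-pile. If $M$ is its height, then

$$
\delta_p\le M+nR^2/\sigma=M+n\Psi .
$$

It remains to show that $M\le C\Psi$, and we may assume $M\ge\Psi$, that is, $\sigma M\ge R^2$. Our choice of $\sigma$ gives

$$
\sigma^{2^k-1}=R^k\Psi/N\le\Psi .
$$

The first alternative of Corollary 3.1 therefore gives $M\le C\Psi$. The second gives $MR^k\le CR^k\Psi$. ∎

Binary variables do not contribute to this bound.

**Corollary 3.2** *Let $X\subseteq[0,1]^{n'}\times[1,R]^n$, and suppose that at most $N\le R^n$ assignments of the run share any one binary part. Then $\delta_p\le C\,\Psi(N,R)$, with $C$ independent of $n'$.*

**Proof.** Fix a binary part. Let $h_z$ depend on the last $n$ variables as above, and add to it a large multiple of the Hamming distance to the fixed binary part. Assignments with other binary parts then drop out of the maximum in (10). The preceding proof applies to the remaining subsequence. ∎

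## 4 Lower bound on the error

### 4.1 A family of problems

Scaling the objective and the multipliers, we may take $\eta=2$. We construct runs in which every cut conflicts with several earlier ones. A rule must then lower the new cut or tilt it, and the positions of the earlier assignments make tilting expensive.

Fix $k\in\{0,\dots,n-1\}$, put $d=k+1$, and let $q$ and $m$ be positive integers. Define

$$
m_i=q^{2^{i-1}}\ \ (i\le k),\qquad m_d=m,\qquad a_i=m_im_{i+1}\cdots m_d,\qquad \bar a=\sum_{i=1}^da_i,\qquad S=q^{2^k}m .
$$

Repeated squaring plays a similar part in the lattice simplices of Zaks, Perles, and Wills [13]. We have

$$
a_im_i=S\quad(i\le k),\qquad \bar a\ge a_1=S/q. \tag{15}
$$

With $e_i$ the coordinate vectors of $\mathbb R^d$, let

$$
w_0=me_d,\qquad w_1=-e_1,\qquad w_i=m_{i-1}e_{i-1}-e_i\quad(2\le i\le d).
$$

The vectors $w_1,\dots,w_d$ form a basis of $\mathbb Z^d$, and

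$$
w_0+\sum_{i=1}^da_iw_i=0. \tag{16}
$$

Let $\xi$ be the linear map with $\xi(w_i)=-e_i$ for $i=1,\dots,d$. It maps $\mathbb Z^d$ onto itself. Put

$$
\pi=(a_1,\dots,a_d)/\bar a,\qquad\tau(w)=\sum_i\xi_i(w),\qquad\zeta(w)=\xi(w)-\tau(w)\pi .
$$

By (16), $\tau(w_0)=\bar a$ and $\zeta(w_0)=0$. The conflicts between cuts will be given by the quadratic function

$$
\varphi(w)=\|\pi\|^2-\|\zeta(w)-\pi\|^2-(2-\|\pi\|^2)\,\tau(w)-3\tau(w)\big(\tau(w)+1\big).
$$

**Lemma 4.1** *We have $\varphi(0)=0$ and $\varphi(w_i)=1$ for $i=1,\dots,d$. Moreover, for every nonzero $w\in\mathbb Z^d$:*

*(a) $\varphi(w)\le1$ if $\tau(w)=-1$, and $\varphi(w)<0$ otherwise;*

*(b) $\varphi(w_0+w)\le\varphi(w_0)$ if $\tau(w)\ge0$.*

**Proof.** Write $\xi=\xi(w)$, a nonzero integer vector, and $\tau=\tau(w)$. Note that $\pi$ has positive entries summing to one.

If $\tau=-1$, then $\varphi(w)=2-\|\xi\|^2\le1$, with equality for $w=w_i$.

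If $\tau=0$, then $\varphi(w)=2\pi^\top\xi-\|\xi\|^2$. The entries of $\xi$ sum to zero and are not all equal, so

$$
\pi^\top\xi<\max_i\xi_i\le\|\xi\|_1/2\le\|\xi\|^2/2 .
$$

If $\tau\ge1$, then $\varphi(w)\le1-6<0$. If $\tau\le-2$, then $\varphi(w)\le1+2|\tau|-3|\tau|<0$. This proves (a).

Part (b) follows from (a) and the identity $\varphi(w_0+w)-\varphi(w_0)=\varphi(w)-6\bar a\,\tau(w)$. ∎

For $x\in\mathbb Z^d$, define

$$
\ell_x(z)=\|\zeta(z)\|^2+3\tau(z)^2+\varphi(z-x).
$$

The quadratic terms in $z$ cancel, so $\ell_x$ is affine. For integer $z$,

$$
\ell_x(z)-\ell_z(z)=\varphi(z-x). \tag{17}
$$

We now realize these functions as cuts of a smooth problem. Let $y_x\in\{0,1\}$ be the parity of $\tau(x)$, and put

$$
\psi_x(z,y)=\begin{cases}\ell_x(z)+2y,&y_x=1,\\ \ell_x(z)+2(1-y),&y_x=0.\end{cases}
$$

For $x'\ne x$, Lemma 4.1(a) gives

$$
\psi_{x'}(x,y_x)-\psi_x(x,y_x)=\varphi(x-x')-2|y_x-y_{x'}|<0. \tag{18}
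$$

Let $\Omega\subset\mathbb Z^d$ be finite, and list its points as $x^1,x^2,\dots$ with $\tau$ nondecreasing. For $p\le|\Omega|$, let $f_p$ be the convolution of $\max_{j\le p}\psi_{x^j}$ with a smooth, even probability density of small support. Then $f_p$ is smooth and convex. If the support is small enough, $f_p$ exceeds this maximum by an amount between $0$ and $1$. By (18), it also coincides with $\psi_{x^j}$ near $(x^j,y_{x^j})$ for every $j\le p$.

Let $\mathrm P_p$ be the problem with objective $f_p$ and constraints $0\le y\le1$. Its value function $v_p$ satisfies

$$
\max_{j\le p}\ell_{x^j}\le v_p\le\max_{j\le p}\ell_{x^j}+3. \tag{19}
$$

For $j\le p$, the point $y^j=y_{x^j}$ with zero multipliers has $s^j=0$ and $|r^j|=2$. It is therefore $2$-accurate, with objective value $\ell_{x^j}(x^j)+2$ and Benders cut $\ell_{x^j}+2$. During the first $p$ steps of this run, a correction rule cannot distinguish $\mathrm P_p$ from $\mathrm P_{|\Omega|}$.

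### 4.2 Error of an arbitrary correction rule

**Lemma 4.2** *Let $H=\lceil\sqrt{8dS}\,\rceil$, and suppose that*

$$
4H+1\le R,\qquad6m+1\le R,\qquad(4H+1)^k(5m+1)+1\le N. \tag{20}
$$

*If a correction rule for $X=[1,R]^n$ and $\eta=2$ has error at most $E$ on all runs of length at most $N$, then $2E+3\ge S/(6q)$.*

**Proof.** Take

$$
\Omega_0=\big([-H,H]^k\times[-4m,0]\big)\cap\mathbb Z^d,\qquad\Omega=\big([-2H,2H]^k\times[-5m,0]\big)\cap\mathbb Z^d .
$$

Since $m_i\le\sqrt S\le H$ for $i\le k$, we have $\Omega_0+w_i\subseteq\Omega$ for $i=1,\dots,d$. By (20), $|\Omega|+1\le N$, and an integer translate of $\Omega\cup(\Omega+w_0)$ lies in $[1,R]^d$. We suppress this translation. The objectives do not depend on the other $n-d$ variables, which are kept equal to $1$ in all runs.

**Part I. Deriving a recursion.** Let $c_x$ be the output of the rule at $x\in\Omega$ on the run of $\mathrm P_{|\Omega|}$. Define the affine function $\Delta_x=\ell_x-c_x+E+3$ and the number $U(x)=\Delta_x(x)$. The optimal value at $x$ lies between $\ell_x(x)$ and $\ell_x(x)+2$, so

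$$
0\le U(x)\le2E+3. \tag{21}
$$

Let $x\in\Omega_0$ and $z=x+w_i$ with $1\le i\le d$. Consistency gives $c_x(z)\le c_z(z)$, and (17) gives $\ell_x(z)=\ell_z(z)+1$. Hence

$$
\Delta_x(x+w_i)\ge U(x+w_i)+1. \tag{22}
$$

Next write $x=x^p$ and put $z=x+w_0$. Since $\tau(z)>\tau(x)$, the point $z$ is not among $x^1,\dots,x^p$. Consider the run of $\mathrm P_p$ consisting of these $p$ steps followed by an exact solve at $z$. The rule again outputs $c_x$ at step $p$, so consistency and the error bound give $c_x(z)\le v_p(z)+E$.

For $j<p$ we have $\tau(x-x^j)\ge0$, and Lemma 4.1(b) gives $\ell_{x^j}(z)\le\ell_x(z)$. Thus $v_p(z)\le\ell_x(z)+3$ by (19), and

$$
\Delta_x(x+w_0)\ge0. \tag{23}
$$

By (16), $x$ is the convex combination of $x+w_0,x+w_1,\dots,x+w_d$ with weights proportional to $1,a_1,\dots,a_d$. Since $\Delta_x$ is affine, (22) and (23) yield

$$
U(x)\ge\frac{\bar a}{\bar a+1}\sum_{i=1}^d\pi_i\big(1+U(x+w_i)\big),\qquad x\in\Omega_0. \tag{24}
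$$

**Part II. Iterating the recursion.** Let $Z_0=0,Z_1,Z_2,\dots$ be the random walk whose independent steps equal $w_i$ with probability $\pi_i$.

For $i\le k$, the $i$-th coordinate of a step is $-1$ with probability $\pi_i$, is $m_i$ with probability $\pi_{i+1}$, and is zero otherwise. Its mean is zero, and by (15) its variance is $a_i(1+m_i)/\bar a\le2S/\bar a$. By Kolmogorov's maximal inequality, the probability that one of the first $k$ coordinates leaves $[-H,H]$ within $\bar a$ steps is at most $2kS/H^2\le1/4$.

The last coordinate is nonincreasing and has mean $-m$ after $\bar a$ steps. By Markov's inequality, it has fallen below $-4m$ by then with probability at most $1/4$. So the walk stays in $\Omega_0$ for $\bar a$ steps with probability at least $1/2$.

Iterating (24), and using $U\ge0$ on $\Omega$, we obtain

$$
U(0)\ge\sum_{t=1}^{\bar a}\Big(\frac{\bar a}{\bar a+1}\Big)^t\Pr\big[Z_0,\dots,Z_{t-1}\in\Omega_0\big]\ge\frac{\bar a}{6},
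$$

because $(1+1/\bar a)^{\bar a}<3$. The lemma follows from (15) and (21). ∎

Choosing the parameters now gives the lower bound in (6).

**Theorem 4.1** *Let $X=[1,R]^n$ and $1\le N\le R^n$. Every correction rule has error at least $\eta\,\Psi(N,R)/C$ on some run of length at most $N$. The problem can be chosen with a smooth convex objective, one continuous variable, and only bound constraints.*

**Proof.** Take $\eta=2$, and let $E$ be the worst error of the rule over such problems and runs. The proof of Lemma 4.2 uses only problems of this kind.

First, $E\ge1/2$. Indeed, the objective $2y$ and a smoothing of $\max\{2y,1\}$ as in Section 4.1 agree near the $2$-accurate solution $y=1$. Their minima over $[0,1]$ differ by at least $1$.

Let $\varepsilon>0$ be small, depending only on $n$. By the preceding paragraph we may assume $\Psi\ge\varepsilon^{-4}$. Then $R\ge\varepsilon^{-2}$, since $\Psi\le R^2$. With $k$ as in (5), set

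$$
m=\big\lceil\varepsilon N/R^k\big\rceil,\qquad q=\big\lfloor(\varepsilon R^2/m)^{1/2^k}\big\rfloor .
$$

We have $m\le2\varepsilon R$, hence $q\ge1$, and

$$
2^{-2^k}\varepsilon R^2\le S\le\varepsilon R^2,\qquad q\le(R^{k+2}/N)^{1/2^k}=R^2/\Psi .
$$

Thus $4H+1\le C\sqrt\varepsilon R$ and $6m+1\le14\varepsilon R$, with $C$ independent of $\varepsilon$. This gives the first two conditions in (20).

For the third condition, suppose first that $k=0$. Then $N=\Psi\ge\varepsilon^{-4}$, and $5m+2\le5\varepsilon N+7\le N$. If $k\ge1$, then $m\le2N/R^k$, and the left-hand side is at most $14(C\sqrt\varepsilon)^kN\le N$.

Lemma 4.2 now gives

$$
8E\ge2E+3\ge2^{-2^k}\varepsilon\Psi/6 ,
$$

which completes the proof. ∎

**Remark 4.1** Lowering cuts without changing their slopes, as in [7, Procedure 2], does not attain (6). That procedure lowers the new cut just enough to respect the earlier reported values, and reports the largest lowered cut at the new point.

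Take $d=1$ in Section 4.1, so that $\varphi(w)=-w-3w(w+1)$, and let $\Omega=\{1,\dots,R^n\}$. Compose the objective with $x\mapsto1+\sum_iR^{i-1}(x_i-1)$, which maps the assignments in $[1,R]^n$ bijectively onto $\Omega$. Since $\varphi(-1)=1$ and $\varphi(w)\le-w$ for all integers $w$, induction shows that the $p$-th cut is lowered by $p-1$ and that the reported value is $f^p-(p-1)$. The error after $N$ steps is therefore at least $(N-3)\eta/2$. For $R=2$ this can be exponential in $n$, while Algorithm 2.1 has error at most $\eta$ by Corollary 2.1, after a translation.

## 5 Conclusions and final remarks

The consistency of Benders cuts that Li and Vicente obtain from an assumption on all pairs of assignments can always be enforced, with one linear program per cut and no additional NLP solves. The computed solutions are then exact solutions of the subproblems of a single nearby convex MINLP. The loss is at most $\eta$ for binary variables. For a fixed number of general integer variables it is at most of order $\eta\Psi(N,R)$, and no correction rule has a smaller worst-case order.

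The lower bound concerns consistency itself, which allows an arbitrary procedure designed for exact cuts to be used unchanged. It does not say that finding a nearly optimal solution is this sensitive. By Lemma 2.1 the uncorrected cuts satisfy $b_j\le v+\eta$, so plain GBD with the feasibility cuts (8) already stops within $\eta$ of the optimal value.

The lower bound also uses an adversarial order of the assignments. We have not determined the error for the order generated by a particular master problem, nor for rules that may solve extra subproblems or revise some earlier cuts. The dependence of the constants in (6) on $n$ also remains open.

---

**Correction to the statement of Lemma 3.1.** The bound $L_d\le3\rho$ is proved only when $A=\mathbb R^n$, and the lemma should be read with that restriction. Parts (a) and (b) hold for every $A$, with $L_i=L_i'$. The truncation mentioned at the end of Part II plays no role in the proof. The bound $L_d\le3\rho$ is used only in Corollary 3.1, where $A=\mathbb R^n$, so no other statement is affected.
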